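\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eDef}{\hfill$\Box$}

\begin{document}

\title{On the Depth Needed for Zero Loss in Deep Neural Nets:\\ Sharp A-Priori Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turnpike-based depth estimates for Deep Neural Networks (DNN) assume that the data can be steered to its labels. This paper determines how many layers that takes. Consider the residual network $x_{k+1}=x_k+\tanh(A_kx_k+b_k)$ of constant width $d$ and $D$ samples with labels in $\R^m$, where $m$ divides $d$. For almost all labels, zero loss needs at least $N_0=\lceil mD/(d^2+d)\rceil$ layers, since otherwise there are fewer weights than equations. We prove that this count is attained up to an additive constant. If the width exceeds the input dimension, then \emph{every} data set in the unit cube with distinct inputs is fitted exactly by $N_0+7+\lceil\log_2(d/m)\rceil$ layers. If the width equals the input dimension, the excess over $N_0$ is logarithmic in $D$ and in the inverse separation of the inputs. For the noisy two spiral task, the minimal zero-loss depth is $D/3+O(\log D)$ with high probability.
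\end{abstract}

\section{Introduction}
A residual network is a control system in which one sequence of weights has to steer all training samples at once. Training is then an Optimal Control Problem (OCP) whose horizon is the depth of the network \cite{Li18,Esteve20}. From this viewpoint, the choice of depth begins with a minimum-time question: how many steps does it take to move the samples to their labels?

Faulwasser, Hempel and Streif \cite{FHS21} derive depth bounds for networks of constant width from dissipativity and turnpike properties. They assume exact or exponential reachability of the labels, and they estimate the resulting constants from a network that has already been trained. They name a-priori estimation as their foremost open problem. The follow-up works \cite{PF24,PHFF26} rest on assumptions of the same kind.

Controllability arguments show that many residual architectures can interpolate finite data, but they do not identify the minimal depth \cite{CLT20,CLLS25,MB26}. Explicit constructions exist for narrow ReLU networks and ReLU neural ODEs \cite{DHP21,RZ23,AHZ24}. They use a constant multiple of the number of weights that a dimension count requires. For smooth activations, one hidden layer and generic inputs, the count is met within a factor of about two \cite{MT24}. Hard-tanh networks with two hidden layers meet it to leading order, but their width grows with the number of samples \cite{YSJ19}. Classification of well separated data is a different regime, in which ReLU networks need only about $\sqrt D$ weights \cite{VYS22}.

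The present paper determines the minimal zero-loss depth of the architecture of \cite{FHS21}. Let $N_0$ be the smallest depth at which the network has as many weights as there are scalar equations to solve. With one spare coordinate, $N_0$ plus an explicit constant suffices for all data in a given box, with no separation or genericity assumption (Theorem~\ref{thm:main}). Without a spare coordinate, a logarithmic number of further layers suffices (Theorem~\ref{thm:nospare}). Fewer than $N_0$ layers almost never suffice (Proposition~\ref{prop:lower}). We know of no earlier result in which a network of fixed width attains the dimension count even to leading order.

The idea of assigning a group of samples to each neuron, and saturating the neuron on the other samples, comes from work on wide networks \cite{Baum88,Huang03,YSJ19}. At constant width there is an obstacle. A neuron that fits $d+1$ samples has spent all of its $d+1$ weights, so none is left to shield the other samples. We overcome this with a single layer that arranges the data in two queues with geometrically growing gaps. In this arrangement the shielding depends only on the \emph{signs} of the fitted values. A short many-to-one output stage lets us choose these signs freely.

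Section~\ref{sec:prob} states the problem and the lower bound. Section~\ref{sec:results} proves the upper bounds and applies them to the training OCP. Section~\ref{sec:example} evaluates them for the two spiral task, and Section~\ref{sec:conc} discusses limitations and open problems.

\section{Zero Loss as a Reachability Problem}\label{sec:prob}
As in \cite{FHS21}, the network is
\begin{equation}\label{eq:sys}
x_{k+1}=x_k+\sigma(A_kx_k+b_k),\qquad x_0=x^i\in\R^d,
\end{equation}
with weights $u_k\doteq(A_k,b_k)\in\R^{d\times d}\times\R^d$ and with $\sigma$ acting element-wise. The entries of $A_kx+b_k$ are the \emph{pre-activations} of the $d$ neurons in layer $k$. They are arbitrary affine functions of $x$. The data is $\mathbb D=\{(x^1,y^1),\dots,(x^D,y^D)\}$ with labels $y^i\in\R^m$. Unless indicated otherwise, $\|\cdot\|$ is the maximum norm.

\subsection{Problem Statement}
We suppose that $n\doteq d/m$ is an integer and split the state into $n$ blocks of length $m$. Coordinate $(c-1)m+j$, and the neuron that updates it, is indexed by $(c,j)$, where $1\le c\le n$ and $1\le j\le m$. The output of the network is the sum of the blocks,
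\[
Cx_N,\qquad C\doteq\begin{pmatrix}I_m&\cdots&I_m\end{pmatrix}.
\]
The case $m=1$ is scalar regression. For $m=d$ the whole state is prescribed, as in the example of \cite{FHS21}.

\begin{assumption}[Sigmoidal activation]\label{ass:sigma}
The function $\sigma$ is odd, real analytic, increasing, strictly concave on $[0,\infty)$, and tends to $1$ at $+\infty$. For some $\theta\in(0,1)$, its tail $h\doteq1-\sigma$ satisfies $h(a+1)\le\theta h(a)$ for all $a\ge0$. \eDef
\end{assumption}
This holds for $\tanh$, with $\theta=1/4$, and for the error function. It implies
\begin{equation}\label{eq:tail}
h(b)\le\theta^{\lfloor b-a\rfloor}h(a),\qquad b\ge a\ge0.
\end{equation}
We fix $M\ge1$ such that $\sigma$ is $M$-Lipschitz on $\R$ and $\sigma^{-1}$ is $M$-Lipschitz on $[-0.98,0.98]$. Then
\begin{equation}\label{eq:M}
0.02\le|w|\le0.98\quad\Longrightarrow\quad \frac1{50M}\le|\sigma^{-1}(w)|\le M.
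\end{equation}

\begin{assumption}[Data]\label{ass:data}
The inputs $x^i$ are pairwise distinct, and $R\ge1$ is an integer with $\|x^i\|\le R$ and $\|y^i\|\le R$ for all $i$. \eDef
\end{assumption}

Both assumptions are in force throughout. We compare the minimal zero-loss depth
\[
N^\star(\mathbb D)\doteq\inf\{N\mid \text{some weights give } Cx_N(x^i)=y^i\text{ for all }i\}
\]
with the count
\[
N_0\doteq\left\lceil\frac{mD}{d(d+1)}\right\rceil=\left\lceil\frac{D}{n(d+1)}\right\rceil .
\]
A layer with zero weights is the identity. Hence zero loss is attainable at every depth $N\ge N^\star(\mathbb D)$.

\subsection{Preliminaries}
The lower bound for $\tanh$ uses two classical results.

First, the real field with exponentiation is o-minimal \cite{Wilkie96}. Sets definable in it therefore have a dimension with the following properties \cite[Ch.~4]{vdD98}. Images and closures do not increase it. A set that maps into $\R^P$ with finite fibers has dimension at most $P$. A set of less than full dimension is a null set.

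Second, Ax's theorem \cite{Ax71} states that if $f_1,\dots,f_k\in\mathbb C[[t]]$, $k\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

Part (i) below is the standard dimension count. Part (ii) shows that class labels are no easier to reach exactly than generic ones.

\begin{proposition}[Lower bound on the depth]\label{prop:lower}
Let $N<N_0$.
\begin{itemize}
\item[(i)] For any inputs, the label vectors that $N$ layers can fit form a null set in $\R^{mD}$. For $\sigma=\tanh$ its closure is a null set as well.
\item[(ii)] Let $\sigma=\tanh$ and $m=d$. For any labels, the input vectors that $N$ layers can fit form a null set in $\R^{dD}$. \eDef
\end{itemize}
\end{proposition}
\begin{proof}
The network has $P=Nd(d+1)<mD$ weights. The set in (i) is a smooth image of $\R^P$, hence null. For $\tanh$ it is definable, so its closure has dimension at most $P$.

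For (ii) we first show that every layer has finite fibers. The set $\{x\mid x+\tanh(Ax+b)=y\}$ is compact and real analytic. If it is infinite, it contains a non-constant analytic arc $x(t)$. Put $f_j=2(Ax(t)+b)_j$. Then
\[
e^{f_j}=\frac{1+y_j-x_j(t)}{1-y_j+x_j(t)},
\]
so the field $\mathbb K=\mathbb C(e^{f_1},\dots,e^{f_d})$ contains all $x_j(t)$ and hence all $f_j$. Not all $f_j$ are constant, because the arc is not. After renumbering, let $f_1,\dots,f_k$ be a maximal subfamily that is $\mathbb Q$-linearly independent modulo constants. Every $e^{f_j}$ is algebraic over $\mathbb C(e^{f_1},\dots,e^{f_k})$. Thus $\mathbb K$ has transcendence degree at most $k$, which contradicts Ax's theorem.

Consequently, for each choice of weights only finitely many input vectors are mapped to the given labels. The definable set of all such pairs of weights and inputs has dimension at most $P<dD$, and so does its projection onto the inputs.
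\end{proof}

\section{A Queueing Approach to DNN Design}\label{sec:results}
Our network has three stages. The first arranges the samples in queues. The second has exactly $N_0$ layers and takes $n(d+1)$ samples out of the queues per layer. The third converts the resulting outputs into the labels. We construct the stages in reverse order.

Adding samples cannot decrease $N^\star$. We may therefore raise $D$ to $D'=N_0n(d+1)\le3d^2D$, which leaves $N_0$ unchanged. To do so, add samples one at a time with label $0$ and input $(a,0,\dots,0)$, where $a\in[-1,1]$ has distance at least $1/D'$ from the first coordinates of all previous inputs. Such an $a$ exists, since fewer than $D'$ intervals of length $2/D'$ do not cover $[-1,1]$. In the constructions below we thus assume $D=N_0n(d+1)$.

\subsection{Decoding the Labels}
The last stage ensures that every label has a preimage in every interval of length slightly less than one.

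\begin{lemma}[Decoder]\label{lem:decoder}
There are $2R+4+\lceil\log_2n\rceil$ layers whose effect on the output $Cx$ is the element-wise application of a function $\Phi:\R\to\R$ with the following property. For every closed interval $J\subseteq[-n(R+4),n(R+4)]$ of length $0.92$, one has $\Phi(J)\supseteq[-R,R]$. \eDef
\end{lemma}
\begin{proof}
Let $\nu\in\{1,\dots,n\}$ and $\lambda\in\R$. Give neuron $(c,j)$ the pre-activation $\lambda(Cx)_j$ if $c\le\nu$, and $0$ otherwise. This layer acts on each output by $S\mapsto S+\nu\sigma(\lambda S)$. We use such layers in three ways.

\emph{Folding.} Let $B\ge2$ be an integer, $\nu=\min\{n,\lfloor B/2\rfloor\}$ and $0<\eta<0.01$. Take $\lambda>0$ with $\nu h(\lambda\eta)\le\eta$. The odd function $f(S)=S-\nu\sigma(\lambda S)$ then satisfies
\[
S-\nu\le f(S)\le S-\nu+\eta\qquad\text{for }S\ge\eta.
\]
Let $J=[S_1,S_2]\subseteq[-B,B]$ have length $a+3\eta$, where $0<a\le1$. We claim that $f(J)$ contains a subinterval of $[-(B-\nu),B-\nu]$ of length $a$. If $J\supseteq[-\eta,\eta]$, then $f(J)\supseteq[-\frac12,\frac12]$, which suffices. Otherwise we may assume by symmetry that $S_1>-\eta$. Then $S_2-a-\eta\ge\eta$, and hence
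\[
f(J)\supseteq[S_2-a-\nu,\,S_2-\nu].
\]
This interval lies in $[-\nu,B-\nu]$, and $\nu\le B-\nu$. The claim follows.

Starting from $B=n(R+4)$, it takes $R+3$ folds to reach $B=n$ and $\lceil\log_2n\rceil$ more to reach $B=1$. Choose $\eta$ so small that the total loss of length is at most $0.02$. The image of the interval in the lemma now contains a closed subinterval of $[-1,1]$ of length $0.9$.

\emph{Merging.} This subinterval contains one of $[-0.8,-0.6]$, $[-0.1,0.1]$ and $[0.6,0.8]$. Let $f_0(S)=S-\sigma(\lambda_0S)$ with $\lambda_0=\sigma^{-1}(0.7)/0.7$. The function $f_0$ is odd, is strictly convex on $[0,\infty)$, and vanishes at $0$ and $0.7$. It therefore changes sign on each of the three intervals. So there is $c_0>0$ such that each of their images contains $[-c_0,c_0]$.

\emph{Stretching.} Take $\lambda>0$ with $h(\lambda c_0)\le c_0/R$. Then $R$ applications of the odd map $S\mapsto S+\sigma(\lambda S)$ send $c_0$ to at least $c_0+R(1-c_0/R)=R$. The image of $[-c_0,c_0]$ thus contains $[-R,R]$.
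\end{proof}

\subsection{One Weight per Equation}
Write states as $x=(p,z)\in\R^{d-1}\times\R$ and let $\mathbb P\doteq[-R-4,R+4]^{d-1}$. The samples will wait just inside the two hyperplanes $z=\pm1$.

\begin{definition}[Queued configuration]\label{def:queue}
Points $\xi^i=(p^i,z^i)$, $i=1,\dots,D$, with $\|\xi^i\|\le R+1$ are \emph{queued} if there are $\Gamma,\Lambda\ge1$ and $\tau>0$ with the following properties.
\begin{itemize}
\item[(Q1)] Any $d$ of the points $p^i$ are affinely independent. Every $p\in\mathbb P$ is an affine combination of them whose coefficients have $1$-norm at most $\Gamma$.
\item[(Q2)] Exactly $\lceil N_0/2\rceil n(d+1)$ points have $z^i<0$. The \emph{gaps} $t^i\doteq1-|z^i|$ lie in $[\tau,\Lambda^{-2}]$. The gaps of any two points with the same sign of $z^i$ differ by a factor of at least $\Lambda$.
\item[(Q3)] With $\kappa\doteq h\big(\Lambda/(400M)\big)$, one has $D\Lambda^2\kappa\le\tau$ and
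\[
\Lambda\ge\max\left\{800M^2\Gamma,\ \frac2{h(3M\Gamma)},\ 25n(1+3nM^2\Gamma)^n\right\}.
\]
\end{itemize}
\eDef
\end{definition}

A \emph{group} is a set $\mathcal G$ of $d+1$ indices whose $z^i$ have a common sign $s$. We denote its largest gap by $t^*$. The next lemma shows that a neuron fitted to a group saturates on all points farther inside, provided the fitted values have the right signs.

\begin{lemma}[Saturation from signs]\label{lem:neuron}
Let $\mathcal G$ be a group in a queued configuration. For each $v\in\R^{\mathcal G}$ there is a unique affine function $g_v$ with $g_v(\xi^i)=v^i$ for $i\in\mathcal G$, and it depends linearly on $v$. Moreover:
\begin{itemize}
\item[(a)] If $z^i$ has sign $s$ and $t^i\le t^*/\Lambda$, then $|g_v(\xi^i)|\le3\Gamma\|v\|$.
\item[(b)] The function $g_v$ is Lipschitz with constant $6\Gamma\|v\|/\tau$.
\item[(c)] There are signs $\chi^i\in\{\pm1\}$, $i\in\mathcal G$, independent of $v$, with the following property. If $1/(50M)\le\chi^iv^i\le M$ for all $i\in\mathcal G$, then
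\[
|\sigma(g_v(p,z))-s|\le\kappa\qquad\text{whenever }p\in\mathbb P\text{ and }1-sz\ge\Lambda t^*/2.
\]
\end{itemize}
\eDef
\end{lemma}
\begin{proof}
Mark the member with the largest gap by $*$, and let sums run over the other $d$ members. By (Q1), $p^*=\sum\beta_ip^i$ with $\sum\beta_i=1$ and $\sum|\beta_i|\le\Gamma$. Every affine function can be written uniquely as $g^0(p)+\alpha(1-sz)$ with $g^0$ affine. The interpolation conditions are equivalent to
\[
g^0(p^i)=v^i-\alpha t^i\quad(i\ne *),\qquad
\alpha\Big(t^*-\sum\beta_it^i\Big)=v^*-\sum\beta_iv^i .
\]
Since $t^i\le t^*/\Lambda$ and $\Lambda\ge4\Gamma$, the bracket lies in $[t^*/2,2t^*]$. This gives existence, uniqueness and linearity. It also gives $|\alpha|\le4\Gamma\|v\|/t^*$. Hence $|\alpha t^i|\le\|v\|$ for $i\ne *$, and (Q1) yields $|g^0|\le2\Gamma\|v\|$ on $\mathbb P$.

Claim (a) follows from these two bounds. Since $\mathbb P$ contains $[-1,1]^{d-1}$, the gradient of $g^0$ has $1$-norm at most $2\Gamma\|v\|$. Together with $\tau\le t^*\le1$ this gives (b).

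For (c), put $\chi^*=s$. For $i\neq *$, put $\chi^i=-s$ if $\beta_i\ge0$ and $\chi^i=s$ otherwise. Then $s(v^*-\sum\beta_iv^i)\ge1/(50M)$, so $s\alpha\ge1/(100Mt^*)$. At the points in question,
\[
s\,g_v(p,z)\ge\frac{\Lambda}{200M}-2M\Gamma\ge\frac\Lambda{400M}
\]
by (Q3). As $\sigma$ is odd and increasing, (c) follows.
\end{proof}

\begin{proposition}[Emptying the queues]\label{prop:core}
Let $\xi^1,\dots,\xi^D$ be queued and $\|y^i\|\le R$. Then a network of depth $N_0+2R+4+\lceil\log_2n\rceil$ maps each $\xi^i$ to a state with output exactly $y^i$. \eDef
\end{proposition}
\begin{proof}
We build $N_0$ layers and then append the decoder of Lemma~\ref{lem:decoder}.

\emph{Step 1: the layers.} Order the points with $z^i<0$ by increasing gap and cut them into consecutive batches $\mathcal B_0,\mathcal B_2,\dots$ of size $n(d+1)$. Cut the points with $z^i>0$ in the same way into $\mathcal B_1,\mathcal B_3,\dots$. Batch $\mathcal B_k$, $0\le k<N_0$, has sign $s_k=(-1)^{k+1}$. Cut it, in the same order, into groups $\mathcal G_{k,1},\dots,\mathcal G_{k,n}$. Lemma~\ref{lem:neuron} assigns a sign $\chi^i$ to every sample.

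Call $w=(w^i_j)\in\R^{mD}$ \emph{admissible} if all $\chi^iw^i_j$ lie in $[0.02,0.98]$. For such $w$, let $g_{k,c,j}$ be the affine function with
\[
\sigma\big(g_{k,c,j}(\xi^i)\big)=w^i_j,\qquad i\in\mathcal G_{k,c}.
\]
By \eqref{eq:M}, all parts of Lemma~\ref{lem:neuron} apply to it, with $\|v\|\le M$.

Put $o_k=s_0+\dots+s_{k-1}\in\{0,-1\}$ and $\tilde x_k=x_k-o_k\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Neuron $(c,j)$ of layer $k$ gets the pre-activation $g_{k,c,j}(\tilde x_k)$. In the shifted coordinates, \eqref{eq:sys} reads
\begin{equation}\label{eq:moving}
(\tilde x_{k+1})_{c,j}=(\tilde x_k)_{c,j}+\sigma\big(g_{k,c,j}(\tilde x_k)\big)-s_k .
\end{equation}
So a neuron changes its coordinate by at most $\kappa$ wherever Lemma~\ref{lem:neuron}(c) applies.

\emph{Step 2: each sample moves appreciably only once.} For $i\in\mathcal G_{k,c}$ define $\zeta^i=\zeta^i(w)$ by
\[
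\zeta^i_{c',j}=\begin{cases}\xi^i_{c',j},&c'<c,\\[2pt]
\xi^i_{c',j}+\sigma\big(g_{k,c',j}(\xi^i)\big)-s_k,&c'\ge c.\end{cases}
\]
Then $\|\zeta^i\|\le R+3$. The last coordinate of $\zeta^i$ equals $\sigma(g_{k,n,m}(\xi^i))-s_kt^i$. Here $|g_{k,n,m}(\xi^i)|\le3M\Gamma$, by Lemma~\ref{lem:neuron}(a) if $c<n$ and by \eqref{eq:M} if $c=n$. Thus (Q3) gives
\begin{equation}\label{eq:inside}
1-|\zeta^i_{n,m}|\ge h(3M\Gamma)-\Lambda^{-2}\ge1/\Lambda .
\end{equation}
Let $\epsilon\doteq7M^2\Gamma N_0\kappa/\tau$. By (Q3), $N_0\kappa\le\tau/2$ and $\epsilon\le1/(2\Lambda)$. We claim that the trajectory starting at $\xi^i$ satisfies
\begin{equation}\label{eq:track}
\|\tilde x_{N_0}-\zeta^i\|\le\epsilon .
\end{equation}

Consider a layer $l<k$, and suppose inductively that $\|\tilde x_l-\xi^i\|\le l\kappa\le\tau/2$. Let $z$ be the last coordinate of $\tilde x_l$, and let $t^*$ belong to any group of $\mathcal B_l$. If $s_l=s_k$, then $1-s_lz\ge t^i/2\ge\Lambda t^*/2$. If $s_l=-s_k$, then $1-s_lz\ge1\ge\Lambda t^*$. In both cases Lemma~\ref{lem:neuron}(c) applies to all neurons, and the sample moves by at most $\kappa$. Hence $\|\tilde x_k-\xi^i\|\le k\kappa$.

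In layer $k$, the same argument covers the neurons with $c'<c$. For $c'\ge c$, Lemma~\ref{lem:neuron}(b) shows that the increment in \eqref{eq:moving} differs from the one in the definition of $\zeta^i$ by at most $6M^2\Gamma k\kappa/\tau$.

In a layer $l>k$, as long as $\|\tilde x_l-\zeta^i\|\le\epsilon$, the first $d-1$ coordinates lie in $\mathbb P$. By \eqref{eq:inside}, the last one satisfies $1-s_lz\ge1/(2\Lambda)\ge\Lambda t^*/2$. So the sample again moves by at most $\kappa$.

All these errors sum to at most $N_0\kappa+6M^2\Gamma N_0\kappa/\tau\le\epsilon$. This closes the induction and proves \eqref{eq:track}.

\emph{Step 3: solving the idealized equations.} Let $\widehat\Psi(w)\in\R^{mD}$ collect the outputs $Cx_{N_0}(\xi^i)$, and let $\Psi(w)$ collect the idealized outputs $C(\zeta^i+o_{N_0}\mathbf 1)$. Both maps are continuous. For all admissible $w$,
\begin{equation}\label{eq:Psi}
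\|\Psi(w)\|\le n(R+4),\qquad\|\widehat\Psi(w)-\Psi(w)\|\le n\epsilon .
\end{equation}
For $i\in\mathcal G_{k,c}$ we have, with a constant that does not depend on $w$,
\[
\Psi^i_j(w)=w^i_j+\sum_{c'>c}\sigma\big(g_{k,c',j}(\xi^i)\big)+\text{const}.
\]
The sum depends only on entries of $w$ that belong to later groups of the same batch. By linearity and Lemma~\ref{lem:neuron}(a), it is Lipschitz in them with constant $L\doteq3nM^2\Gamma$.

In each batch, choose the entries of $w$ in the order $c=n,\dots,1$. As $\chi^iw^i_j$ runs through $[0.04,0.96]$, the value $\Psi^i_j$ sweeps an interval of length $0.92$. By \eqref{eq:Psi} and Lemma~\ref{lem:decoder}, some choice in this range gives $\Phi(\Psi^i_j)=y^i_j$. Call the resulting vector $\bar w$, and put $\bar\omega=\Psi(\bar w)$.

\emph{Step 4: removing the error.} Let $\Omega$ be the closed cube with center $\bar\omega$ and radius $\rho=0.02(1+L)^{-n}$. For $\omega\in\Omega$, solve $\Psi(w)=\omega$ by substitution in the same order. By induction, the entries of the solution that belong to $\mathcal G_{k,c}$ differ from those of $\bar w$ by at most $\rho(1+L)^{n-c}\le0.02$. So the solution $w(\omega)$ is admissible, and it is continuous in $\omega$.

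By (Q3), $n\epsilon\le n/(2\Lambda)\le\rho$. In view of \eqref{eq:Psi}, the continuous map
\[
\omega\longmapsto\bar\omega+\omega-\widehat\Psi(w(\omega))
\]
sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, and there $\widehat\Psi(w(\omega))=\bar\omega$. The decoder turns these outputs into the labels.
\end{proof}

\subsection{Bounds Independent of the Geometry of the Data}
It remains to bring the data into a queued configuration. When the width exceeds the input dimension, the inputs are padded with zeros. One zero coordinate is enough to do this in a single layer.

\begin{theorem}[Sharp depth bound for all data]\label{thm:main}
Let Assumptions \ref{ass:sigma} and \ref{ass:data} hold, let $d\ge2$, and suppose that the last coordinate of every input is zero. Then
\begin{equation}\label{eq:main}
N^\star(\mathbb D)\le\left\lceil\frac{mD}{d(d+1)}\right\rceil+2R+5+\left\lceil\log_2\frac dm\right\rceil .
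\end{equation}
\eDef
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:core}, it suffices to find one layer whose images $\xi^i$ are queued. Any layer gives $\|\xi^i\|\le R+1$.

Choose an affine function $\varphi$ whose values $\varphi(x^i)$ are distinct and non-zero, with exactly $\lceil N_0/2\rceil n(d+1)$ of them negative. After scaling $\varphi$, there is $T$ with
\begin{equation}\label{eq:phi}
2\le|\varphi(x^i)|\le T,\qquad|\varphi(x^i)-\varphi(x^{i'})|\ge1\quad(i\ne i').
\end{equation}

\emph{The first $d-1$ neurons.} Fix $d$ samples and order them by $\varphi$. The vectors $(\sigma(a^\top x^i+b))_i$, with $a\in\R^d$ and $b\in\R$, span $\R^d$, because their closure contains all step vectors $(-1,\dots,-1,1,\dots,1)$. They also include the zero vector. Hence, for each $j<d$, the possible columns $(x^i_j+\sigma(a^\top x^i+b))_i$ span $\R^d$.

We can thus choose these columns one after another so that, together with the all-ones column, they are linearly independent. So the determinant with rows $(1,p^i)$ is a non-zero analytic function of the weights. The product of these determinants over all sets of $d$ samples is then non-zero as well. Fix weights at which it does not vanish. Since $\mathbb P$ is compact, (Q1) holds for some $\Gamma$.

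\emph{The last neuron.} Give it the pre-activation $K\varphi$ with a positive integer $K$. The last input coordinate is zero, so $z^i=\sigma(K\varphi(x^i))$ and $t^i=h(K|\varphi(x^i)|)$. By \eqref{eq:tail} and \eqref{eq:phi}, (Q2) holds with $\Lambda=\theta^{-K}$ and $\tau=h(KT)$.

Now let $K\to\infty$. The constant $\Gamma$ does not change, while $\Lambda$ grows exponentially in $K$. For large $K$, \eqref{eq:tail} gives
\[
D\Lambda^2\kappa/\tau\le D\Lambda^2\,\theta^{\Lambda/(400M)-KT-1}\longrightarrow0 .
\]
Hence (Q3) holds for large $K$.
\end{proof}

In terms of the number $P=Nd(d+1)$ of weights, the network fits every such data set as soon as
\[
mD\le P-d(d+1)\big(2R+5+\lceil\log_2n\rceil\big),
\]
and it fits almost none if $mD>P$. The distance between these thresholds does not grow with the depth. Some dependence on $R$ is unavoidable, since a layer changes each coordinate by less than one.

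\subsection{Bounds without a Spare Coordinate}
If the inputs occupy all $d$ coordinates, the skip connection disturbs the gaps $t^i$. We therefore shrink the data first. This takes few layers, because one layer can square the radius of a small cloud of points with little distortion.

\begin{theorem}[Sharp depth bound at minimal width]\label{thm:nospare}
Let $\sigma=\tanh$ and $d\ge1$, and let Assumption~\ref{ass:data} hold. Let $\delta\in(0,1]$ satisfy $\|x^i-x^{i'}\|\ge\delta$ for all $i\ne i'$. Then, with an absolute constant $c_1$,
\begin{equation}\label{eq:nospare}
N^\star(\mathbb D)\le\hat N\doteq\left\lceil\frac{mD}{d(d+1)}\right\rceil+c_1d^2\Big(R+\log\frac{dD}{\delta}\Big).
\end{equation}
\eDef
\end{theorem}
\begin{proof}
The added samples replace $D$ by $D'\le3d^2D$ and $\delta$ by $\min\{\delta,1/D'\}$. This only affects $c_1$. All implied constants below are absolute. We use $e^{-2a}\le h(a)\le2e^{-2a}$ for $a\ge0$.

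\emph{Step 1: constants.} Put
\begin{gather*}
\Delta=\frac{2^{-5R-1}\delta}{dD^2},\qquad
\Delta_1=\Big(\frac\Delta{36d}\Big)^{d^2},\qquad
\Gamma=\frac{2d\cdot d!\,(R+4)^d}{\Delta_1},\\
T=\frac{12}\Delta,\qquad K=\lceil c_2\Gamma^2\rceil,\qquad\Lambda=4^{K-1},\qquad\tau=\tfrac12e^{-2KT},
\end{gather*}
where $c_2\ge1$. Then $d,D,T\le\Gamma\le K$ and $\tau\le1/\Gamma$.

The three terms in the maximum in (Q3) have logarithms $O(\Gamma^2)$. The inequality $D\Lambda^2\kappa\le\tau$ follows from $\Lambda/(200M)\ge2KT+\ln(4D\Lambda^2)$, whose right-hand side is $O(K^2)$. So (Q3) holds if $c_2$ is a sufficiently large absolute constant.

Let $l\ge0$ be the smallest integer with $\eta\doteq2^{-2^l}\le\tau$. Then
\[
l=O(\log\Gamma)=O\big(d^2(R+\log(dD/\delta))\big).
\]

\emph{Step 2: shrinking.} We apply scalar maps to all coordinates. The odd map $a\mapsto a-\tanh(a/2)$ has slope in $[\frac12,1]$ and decreases every $a\ge\frac12$ by at least $\frac15$. After $5R$ such layers, the points lie in $[-\frac12,\frac12]^d$ and have distance at least $2^{-5R}\delta$ from each other.

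For $0<\varrho\le\frac12$, the odd map $a\mapsto a-\tanh\big((1-\varrho+\varrho^2)a\big)$ has slope in $[\varrho(1-\varrho),\varrho]$ on $[-\varrho,\varrho]$. It reduces the radius from $\varrho$ to $\varrho^2$, and it multiplies the ratio of separation to radius by at least $1-\varrho$. Apply $l$ such layers with $\varrho=\frac12,\frac14,\frac1{16},\dots$. The product of the factors $1-\varrho$ exceeds $\frac14$. We obtain points $\check x^i\in[-\eta,\eta]^d$ with distance at least $2^{-5R-1}\delta\eta$ from each other.

\emph{Step 3: projecting.} If $a$ is uniform on $[-1,1]^d$ and $x\ne0$, then $|a^\top x|<\|x\|/D^2$ has probability at most $1/D^2$. There are fewer than $D^2$ pairs of samples. Hence, for some $a$, the linear function $\pi(x)=a^\top x/(d\eta)$ has values $\pi(\check x^i)\in[-1,1]$ that are at least $\Delta$ apart.

\emph{Step 4: the queueing layer.} For $j<d$, give the $j$th neuron the pre-activation $\pi-\frac12\ln j$. On sample $i$ it returns $1-2j/(\mu_i+j)$, where $\mu_i=e^{2\pi(\check x^i)}$. Ignore the skip connection for a moment. For any $d$ samples, Cauchy's determinant formula, with one node sent to infinity, shows that the determinant with rows $(1,p^i)$ has modulus
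\[
\frac{\prod_j2j\;\prod_{i<i'}|\mu_i-\mu_{i'}|\;\prod_{j<j'}|j-j'|}{\prod_{i,j}(\mu_i+j)}\ge\Delta_1 .
\]
Here we used $|\mu_i-\mu_{i'}|\ge\Delta/4$ and $\mu_i+j\le9d$. The skip connection changes each entry by at most $\eta\le1/\Gamma$. It therefore changes the determinant by at most $d\cdot d!\,2^d\eta\le\Delta_1/2$. Cramer's rule now gives (Q1).

Choose $\pi_0\in[-2,2]$ at distance at least $\Delta/2$ from all $\pi(\check x^i)$, with exactly $\lceil N_0/2\rceil n(d+1)$ of them below it. Then $\varphi=4(\pi-\pi_0)/\Delta$ satisfies \eqref{eq:phi} at the points $\check x^i$. Give the last neuron the pre-activation $K\varphi$. Without the skip connection, the gaps lie in $[2\tau,4^{-2K}]$, and gaps on the same side differ by a factor of at least $4^K$. The skip connection changes each gap by at most $\eta\le\tau$, that is, by a factor in $[\frac12,\frac32]$. This gives (Q2).

Finally, $\|\xi^i\|\le1+\eta\le R+1$. So the data is queued after $5R+l+1$ layers, and Proposition~\ref{prop:core} completes the proof.
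\end{proof}

\subsection{Turnpikes without a Reachability Assumption}
Let $m=d$ and $\sigma=\tanh$. Stack the states of all samples into $\mathbf x_k$ and the labels into $\mathbf y$. With the mean squared loss $\ell_{\mathrm f}(\mathbf x)=\|\mathbf x-\mathbf y\|_2^2/D$ and $q,r,\gamma>0$, the training OCP of \cite{FHS21} is
\begin{equation}\label{eq:OCP}
\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\Big(q\|\mathbf x_k-\mathbf y\|_2^2+r\|u_k\|_2^2\Big)+\gamma\ell_{\mathrm f}(\mathbf x_N)\quad\text{subject to \eqref{eq:sys}},
\end{equation}
where $\|u_k\|_2$ is the Euclidean norm of the vectorized weights. The cost is continuous and coercive, so minimizers exist. Let $\mathbf x_k^\star$ denote the trajectory of any of them.

\begin{corollary}[Depth threshold in DNN training]\label{cor:OCP}
Let the inputs be pairwise distinct, and let $\hat N$ be given by \eqref{eq:nospare}.
\begin{itemize}
\item[(i)] There is $\hat V<\infty$ such that, for all $N\ge\hat N$ and all $\gamma,\varepsilon>0$,
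\[
\ell_{\mathrm f}(\mathbf x_N^\star)\le\frac{\hat V}\gamma,\qquad
\#\{k<N\mid\|\mathbf x_k^\star-\mathbf y\|_2>\varepsilon\}\le\frac{\hat V}{q\varepsilon^2}.
\]
\item[(ii)] For almost all $\mathbf y$ there is $\ell_0>0$ such that $\ell_{\mathrm f}(\mathbf x_N^\star)\ge\ell_0$ for all $N<D/(d+1)$ and all $q,r,\gamma>0$. \eDef
\end{itemize}
\end{corollary}
\begin{proof}
Continue the network of Theorem~\ref{thm:nospare} with zero weights. It stays at $\mathbf y$, so its cost $\hat V$ depends on neither $N$ nor $\gamma$. The optimal cost is at most $\hat V$, and all terms in \eqref{eq:OCP} are non-negative. This gives (i), by the counting argument used in \cite{FHS21}. Part (ii) is the statement on closures in Proposition~\ref{prop:lower}(i).
\end{proof}

In particular, the zero-loss assumption of \cite[Assumption~2]{FHS21} holds for every data set with distinct inputs once $N\ge\hat N$. This bound depends only on $d$, $D$, $R$ and $\delta$, all of which are known before training.

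\section{Example -- Two Spiral Task}\label{sec:example}
The example of \cite{FHS21} has $d=m=2$, $\sigma=\tanh$ and labels $(\pm1,0)^\top$. Its inputs are points on two spirals plus noise that is uniform on $[-0.2,0.2]^2$. We take the noise to be independent across samples. The data satisfies Assumption~\ref{ass:data} almost surely, with $R=2$.

Two given inputs are closer than $\delta$ with probability at most $25\delta^2$. Take $\delta=D^{-2}$. Proposition~\ref{prop:lower}(ii) and Theorem~\ref{thm:nospare} show that, with probability at least $1-13/D^2$,
\[
\lceil D/3\rceil\le N^\star(\mathbb D)\le D/3+O(\log D).
\]
Table~\ref{tab:N} lists the lower bound for the sample sizes tabulated in \cite{FHS21}. It also lists the upper bound \eqref{eq:main} for wider networks with zero-padded inputs and scalar labels $\pm1$.

\begin{table}[ht]
\caption{A-priori zero-loss depths for the two spiral task.}\label{tab:N}
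\centering
\begin{tabular}{l||c|c|c|c|c}
\hline
$D$ & 20 & 50 & 100 & 250 & 500\\
\hline
necessary almost surely, $d=m=2$ & 7 & 17 & 34 & 84 & 167\\
sufficient, $d=3$, $m=1$ & 13 & 16 & 20 & 32 & 53\\
sufficient, $d=8$, $m=1$ & 13 & 13 & 14 & 16 & 19\\
\hline
\end{tabular}
\end{table}

The experiments of \cite{FHS21} use $N\in\{5,10\}$. For noisy data with $D\ge50$, exact reachability therefore fails almost surely at those depths. This is consistent with the small losses reported there, since the lower bound concerns exact fits. It does rule out a zero-loss depth bound that is independent of the number of samples.

\section{Discussion and Open Problems}\label{sec:conc}
For the residual network \eqref{eq:sys}, zero loss becomes attainable essentially when the number of weights reaches the number of equations. Depth and width can be exchanged according to $N(d^2+d)\approx mD$, and with one spare coordinate this holds for every arrangement of the inputs.

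The construction uses very large weights. Accordingly, the constant $\hat V$ in Corollary~\ref{cor:OCP} is large, and we make no claim that gradient methods find these networks. It is open whether the same threshold holds for weights of moderate size.

We have not determined the depth needed for a fixed positive accuracy on a given data set. In the worst case, however, classification is not much cheaper than zero loss. By a theorem of Sontag \cite{Sontag97}, for a $\tanh$ network with $P$ weights there are sets of $2P+2$ distinct inputs on which the sign of the output cannot realize every binary labeling. So for $m=1$, the leading term of \eqref{eq:main} is within a factor of two of the worst-case classification depth.

Two questions about the exact threshold remain. We do not know whether the logarithmic term in Theorem~\ref{thm:nospare} is necessary. We also do not know whether the count is attained when $m$ does not divide $d$, or when each layer has a trainable outer matrix in front of $\sigma$.

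\end{document}
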